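\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\reals}{\mathbb R}
\newcommand{\ind}{\mathbb I}
\newcommand{\normal}{{\sf N}}
\newcommand{\sT}{{\sf T}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\im}{\mathrm i}
\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\that}{\widehat\theta}
\newcommand{\shat}{\widehat s}
\newcommand{\sa}{{\sf a}}
\newcommand{\sbb}{{\sf b}}
\newcommand{\scc}{{\sf c}}

\title{The Least Price of Gaussian Inference in Adaptive Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

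\begin{document}
\maketitle

\begin{abstract}
$\vect W$-decorrelation extracts a Gaussian $t$-statistic from adaptively collected data, and pays for it with a standard error larger than that of least squares. We determine how small this payment can be. The \emph{cost} of a procedure is the distance of its $t$-statistic from normality plus its relative excess width. Take a multi-armed bandit, or any commuting design, with Gaussian noise. Suppose that the law of the observed information for a coefficient responds to that coefficient and is spread over $K$ octaves. We prove that every procedure then costs at least $c/\sqrt K$, even if it knows the policy. The bound holds design by design, and it is sharp. We construct a policy under which the sample mean is conditionally biased, given the sample size, at every parameter value, while its $t$-statistic is uniformly within $O(1/\sqrt K)$ of Gaussian. Under the same policy a second procedure is exactly Gaussian, with intervals only $1+O(1/\sqrt K)$ times wider on average. For bandits with horizon $n$ the least price is therefore of order $1/\sqrt{\log n}$. For non-commuting designs it can be zero.
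\end{abstract}

\section{Introduction}
Let outcomes $y_1,\dots,y_n$ and covariates $\vect x_1,\dots,\vect x_n\in\reals^p$ obey
\begin{equation}\label{eq:model}
y_i=\langle\vect x_i,\beta\rangle+\varepsilon_i,
\end{equation}
where a policy picks each $\vect x_i$ after seeing the earlier data. The Gram matrix $\vect X_n^\sT\vect X_n$ then depends on the noise, and the least squares $t$-statistic need not be Gaussian. Three routes to Gaussian inference are relevant here.
\begin{enumerate}
\item Stability: if the Gram matrix is asymptotically deterministic, least squares needs no correction \cite{laiwei}.
\item Limited information: Deshpande, Mackey, Syrgkanis and Taddy \cite[Theorem 6]{dmst} allow the variance to stay random, provided that conditioning on it hardly changes the first two moments of the martingale increments.
\item Decorrelation: for other designs, the same authors replace least squares by their $\vect W$-estimate, which has a larger standard error.
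\end{enumerate}
The first two routes cost nothing, but they concern designs that reveal little about the noise. The third covers general bandit policies with enough exploration. There, however, the ratio of its standard error to the classical one tends to infinity \cite[Proposition 8]{dmst}. This leaves a question about the ground between them:
\begin{quote}\centering
When the design responds to the parameter, how little can Gaussian inference cost?
\end{quote}
Minimax bounds over policies do not answer it, because they describe the least favorable design. We need a bound that also holds on the most favorable one. It turns out to depend on the number $K$ of octaves over which the observed information ranges. Our contributions are as follows.
\begin{itemize}
\item \textbf{A lower bound for every design:} On any informative commuting design, any estimate with any standard error has non-normality plus relative excess width at least $c/\sqrt K$.
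\item \textbf{Sharpness with no excess width:} There is a bandit policy that violates the limited information assumption at every parameter value, yet under which uncorrected least squares is uniformly within $O(1/\sqrt K)$ of Gaussian.
\item \textbf{Sharpness with no coverage error:} Under the same policy, a randomized procedure is exactly Gaussian at every parameter value, with excess width $O(1/\sqrt K)$.
\item \textbf{The role of commutativity:} The lower bound fails for non-commuting designs, already in dimension two.
\end{itemize}
Section \ref{sec:main} states the results, Section \ref{sec:related} discusses earlier work, and Section \ref{sec:example} applies the lower bound to $\epsilon$-greedy sampling. The proofs are in Appendix \ref{sec:proofs}.

\section{Main results: the price of decorrelation}\label{sec:main}
Throughout, $\varepsilon_i\sim\normal(0,1)$ is independent of $\vect x_i$ and of the past. The policy may be randomized but has no access to $\beta$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $Z$ for a standard normal variable.

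A design is \emph{commuting} if every $\vect x_i$ is a multiple of one of $p$ fixed orthogonal vectors, which we take as the coordinate axes. This covers multi-armed bandits and all models with $p=1$. The target is $\theta=\beta_1$. The other coordinates are held fixed, and $\P_\theta$ is the law of the data. Put
\[
V=\sum_{i\le n}x_{i1}^2,\qquad \that=\frac1V\sum_{i\le n}x_{i1}y_i,\qquad t=\sqrt V\,(\that-\theta),
\]
where the last two are used only when $V>0$. In a bandit, $V$ is the number of pulls of arm 1 and $\that$ is its sample mean. The classical standard error is $V^{-1/2}$.

\subsection{Measuring cost and adaptivity}
\begin{definition}[Cost]
A \emph{procedure} is a pair $(T,\shat)$ of an estimate and a positive standard error, computed from the data and from auxiliary randomness. Its \emph{non-normality} and \emph{excess width} are
\[
\delta(\theta)=\sup_z\Big|\P_\theta\Big\{\frac{T-\theta}{\shat}\le z\Big\}-\Phi(z)\Big|,
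\qquad
\kappa(\theta)=\E_\theta\min\big\{1,(\shat\sqrt V-1)_+\big\}.
\]
Its \emph{cost} is $\delta+\kappa$.
\end{definition}
A procedure may depend on the policy and on $\beta_2,\dots,\beta_p$. Least squares has $\kappa=0$, while the $\vect W$-estimate aims for $\delta\to0$ and accepts $\kappa\to1$. The truncation in $\kappa$ only strengthens a lower bound.

As in \cite{dmst}, let $\lambda>0$ be a level that $V$ rarely falls below.
\begin{definition}[Informativeness]
The \emph{informativeness} of the design at $\theta$ is
\[
\cI(\theta)=\sup_f\big|\E_\theta\{f(\log V)\,t\,\ind(V\ge\lambda)\}\big|,
\]
where the supremum is over $1$-Lipschitz functions $f:\reals\to[-1,1]$.
\end{definition}
This quantity has two readings. First, it measures how the law of $V$ moves when $\theta$ moves by a standard error. Indeed $\sqrt V\,t$ is the score, so for $F=V^{-1/2}f(\log V)\ind(V\ge\lambda)$,
\begin{equation}\label{eq:respond}
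\E_{\theta_2}F-\E_{\theta_1}F=\int_{\theta_1}^{\theta_2}\E_\theta\{f(\log V)\,t\,\ind(V\ge\lambda)\}\,d\theta .
\end{equation}
Second, it measures the conditional bias of $t$ given the approximate size of $V$. Let $\mathcal F_{i-1}$ contain the past and $\vect x_i$. The tower property gives
\begin{equation}\label{eq:limited}
\cI(\theta)\le\E_\theta\Big\{\sum_{i\le n}V^{-1/2}\big|\E_\theta\{x_{i1}\varepsilon_i\mid\mathcal F_{i-1},V\}\big|\Big\}.
\end{equation}
The moment stability condition of \cite[Assumption 1]{dmst} requires the right side to tend to zero.

\subsection{A lower bound for every design}
An \emph{octave} is an interval of the form $[v,2v]$ with $v>0$.

\begin{theorem}[Lower bound]\label{thm:lower}
For each $\eta>0$ there is a constant $A=A(\eta)\ge8$ with the following property. Let $K\ge1$ and $I=[\theta_0-L,\theta_0+L]$, where $L\ge K^{1/4}\lambda^{-1/2}$. Consider a commuting design such that
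\begin{enumerate}
\item the average of $\cI$ over $I$ is at least $\eta$;
\item for each $\theta\in I$, some union of $K$ octaves contains $V$ with $\P_\theta$-probability at least $1-A^{-2}$.
\end{enumerate}
Then every procedure satisfies
\[
\frac1{2AL}\int_{\theta_0-AL}^{\theta_0+AL}\big(\delta(\theta)+\kappa(\theta)+\P_\theta\{V<\lambda\}\big)\,d\theta\ \ge\ \frac1{A^2\sqrt K}.
\]
\end{theorem}

The octaves may depend on $\theta$. In a bandit that pulls arm 1 at least once, the second condition always holds with $K=\lceil\log_2n\rceil$. Suppose also that $\P_\theta\{V<\lambda\}\le1/n$, as in \cite{dmst}. Then no refinement of $\vect W$-decorrelation, and no use of propensity scores, achieves cost $o(1/\sqrt{\log n})$ on a design satisfying the first condition.

The proof has three parts. Averaging over $\theta$ shows that a cheap procedure must be close to least squares. Next, the law of $t$, viewed as a function of $\theta$, is a Radon transform of a measure that describes the design. Approximately inverting this transform shows that conditional bias near $V=v$ makes the law of the $t$-statistic oscillate in $\theta$ at frequency about $\sqrt v$. Finally, oscillations from different octaves are nearly orthogonal, so $K$ of them with total amplitude $\eta$ cannot cancel below order $1/\sqrt K$.

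\subsection{A design that attains the bound}
To attain the bound we need this cancellation at every $\theta$ at once. A lacunary sum $\sum_{k\le m}e^{\im\omega_k\theta}$ is not enough: it has size $\sqrt m$ for most $\theta$, but equals $m$ at zero. We therefore work in $\mathbb C^2$ and make each term orthogonal to the running sum, in the manner of the Rudin--Shapiro recursion.

Fix positive integers $\lambda$ and $m$, and let $n_k=64^{k-1}\lambda$ and $\omega_k=\sqrt{n_k}$. Let $J(z_1,z_2)=(-\bar z_2,\bar z_1)$. Define functions $u_k,v_k:\reals\to\mathbb C^2$ by $u_0=(1,0)$ and
\begin{equation}\label{eq:recursion}
v_k(x)=e^{\im\omega_kx}Ju_{k-1}(x),\qquad
\sqrt{m+k}\;u_k=\sqrt{m+k-1}\;u_{k-1}+v_k,\qquad 1\le k\le m.
\end{equation}
With $\zeta=e^{2\pi\im/3}$, let $\Lambda_\ell(z_1,z_2)=\zeta^\ell z_1$ for $\ell=1,2,3$ and $\Lambda_\ell(z_1,z_2)=\zeta^\ell z_2$ for $\ell=4,5,6$. Set
\[
h_{k\ell}(x)=\operatorname{Re}\Lambda_\ell(v_k(x)).
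\]
Then $\sum_\ell h_{k\ell}=0$, and $|h_{k\ell}|\le1$ by Lemma \ref{lem:rs} below.

\begin{algo}[A two-armed policy with parameter $\gamma\le1/10$ and horizon $n\ge64^{m+1}\lambda$]\label{alg}\leavevmode
\begin{enumerate}
\item With probability $2\gamma$, make a \emph{long run}: pull arm 1 exactly $n_*=64^{m+1}\lambda$ times.
\item Otherwise make a \emph{regular run}. Draw $k$ uniformly from $\{1,\dots,m\}$, pull arm 1 exactly $n_k$ times, and compute the sample mean $\bar y$. Draw $\ell\in\{1,\dots,6\}$ with probability $(1+h_{k\ell}(\bar y))/6$. Continue until arm 1 has $2^\ell n_k$ pulls.
\item Spend the remaining rounds on arm 2.
\end{enumerate}
\end{algo}
Under this policy $V\ge\lambda$, and $V$ takes $6m+1$ values.

\begin{theorem}[Attaining the bound]\label{thm:upper}
There are absolute constants $C_0$ and $m_0$ such that, for $m\ge m_0$ and $\gamma=C_0/\sqrt m$, Algorithm \ref{alg} has the following properties.
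\begin{enumerate}
\item For every $\theta\in\reals$, $\cI(\theta)\ge1/200$.
\item For every $\theta\in\reals$, the law of $t$ is within $5/\sqrt m$ of $\normal(0,1)$ in total variation.
\item There is a procedure such that $(T-\theta)/\shat\sim\normal(0,1)$ exactly, for every $\theta\in\reals$. It has $1\le\shat\sqrt V\le2$ always, and $\E_\theta\{\shat\sqrt V\}\le1+3\gamma$.
\end{enumerate}
\end{theorem}

Let $m\to\infty$. By \eqref{eq:limited} and part 1, the hypothesis of the limited information CLT fails at every $\theta$. By part 2, its conclusion holds uniformly in $\theta$. Theorem \ref{thm:lower}, applied to this same policy, shows that the rates in parts 2 and 3 cannot be improved.

\begin{corollary}[The least price]\label{cor}
Let $\lambda$ be a positive integer and let $n/\lambda$ exceed a large absolute constant. Over two-armed policies with $V\ge\lambda$ almost surely and $\inf_\theta\cI(\theta)\ge1/200$,
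\[
\inf_{\text{policies}}\ \inf_{(T,\shat)}\ \sup_\theta\,\big(\delta(\theta)+\kappa(\theta)\big)\ \asymp\ \frac1{\sqrt{\log(n/\lambda)}}.
\]
The same holds if the procedures are required to have $\delta\equiv0$, or required to have $\kappa\equiv0$.
\end{corollary}
This is Theorem \ref{thm:lower} with $K=\lceil\log_2(n/\lambda)\rceil$ together with Theorem \ref{thm:upper} with $m=\lfloor\log_{64}(n/\lambda)\rfloor-1$.

\subsection{Non-commuting designs}
Commutativity is a sufficient condition for the guarantees in \cite{dmst}. It cannot be dropped from our lower bound. For a general design let $\Sigma=(\vect X_n^\sT\vect X_n)^{-1}$ and
\[
t_{\vect v}=\frac{\langle\vect v,\widehat\beta_{\sf OLS}-\beta\rangle}{\langle\vect v,\Sigma\vect v\rangle^{1/2}}.
\]
For the target $\theta=\beta_2$, define cost and informativeness using $V=1/\Sigma_{22}$ and $t=t_{\vect e_2}$.

\begin{proposition}\label{prop:noncomm}
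For $p=2$ and $n=3$ there is a policy under which $\Sigma$ stays in a compact set of positive definite matrices and $t_{\vect v}\sim\normal(0,1)$ for every $\beta$ and every $\vect v\ne0$. Yet, for $\lambda$ below the range of $V$ and each fixed $\beta_1$, the informativeness for $\beta_2$ is bounded away from zero uniformly in $\beta_2$.
\end{proposition}

\section{Related work}\label{sec:related}
The procedure of \cite{dmst} has been followed by online debiasing with adaptive scaling \cite{khamaru}, adaptive estimating equations \cite{ying}, and adaptively weighted propensity estimators \cite{hadad}. Each yields an estimate and a standard error, so Theorem \ref{thm:lower} applies to all of them. The closest lower bounds are those of Khamaru, Deshpande, Lattimore, Mackey and Wainwright \cite{khamaru} and Lattimore \cite{lattimore}; see also \cite{lin}. They exhibit designs in dimension $p\ge2$ on which the squared error exceeds the classical variance by a factor of order $p\log n$. Those losses are larger than ours, but they occur on specially chosen designs. To our knowledge, no earlier result bounds the excess over the classical width for all procedures on all informative bandit designs.

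Another line of work asks when least squares needs no correction. Shen et al.\ \cite{shen} weaken stability to a directional form. Praharaj and Khamaru \cite{praharaj} discuss whether stability is necessary, and Fan et al.\ \cite{fan} show that it is necessary for Wald inference under two-armed variance-aware UCB. For quadratic likelihoods it is classical that the observed information is ancillary exactly when the estimator is Gaussian \emph{conditionally} on it \cite{lecam}, \cite[Theorem 3.1]{geyer}. Our results quantify how far unconditional normality can go when this conditional property fails.

We borrow several techniques. Averaging over a smooth prior in sequentially designed linear models goes back to Woodroofe \cite{woodroofe}, and Lemma \ref{lem:blyth} is a quantitative form of Blyth's admissibility argument \cite{blyth}. The inversion step uses the Fourier slice identity for the Radon transform, and the orthogonality step is the weak-type Littlewood--Paley inequality. Recursion \eqref{eq:recursion} is modeled on the Rudin--Shapiro polynomials \cite{rudin} and on Fournier's construction of bounded functions with prescribed lacunary coefficients \cite{fournier}.

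\section{Example: $\epsilon$-greedy sampling}\label{sec:example}
Algorithm \ref{alg} is built to be extremal. For a familiar policy the price is higher. Take two arms and fix $\epsilon\in(0,1)$. In each round, pull a uniformly random arm with probability $\epsilon$, and otherwise pull the arm with the larger sample mean. With $\lambda=\epsilon n/4$, the probability that $V<\lambda$ is exponentially small, so we may take $K=\lceil\log_2(4/\epsilon)\rceil$.

Fix a small $u>0$ and let $\theta=\beta_2\pm H/\sqrt n$. With probability tending to one, each arm has at least $\epsilon un/4$ pulls by round $un$. Apply Doob's inequality to the reversed martingale of running means. Except with probability $32/(\epsilon uH^2)+o(1)$, both sample means stay within $H/(2\sqrt n)$ of their targets from then on. In that case $V/n$ is, with probability tending to one, within $2u$ of $1-\epsilon/2$ or of $\epsilon/2$, according to the sign.

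Take $u$ small and then $H$ large. Identity \eqref{eq:respond} with $f=1$ shows that the average of $\cI$ between these two values of $\theta$ is bounded below as $n\to\infty$. By Theorem \ref{thm:lower}, every sequence of procedures has cost bounded away from zero within $O(n^{-1/2})$ of the tie. In particular, any procedure that is asymptotically Gaussian there must widen the classical interval by a fixed proportion on average.

Our results have three limits. The constant $A(\eta)$ is not explicit. The lower bound needs informativeness on average over an interval, and we do not know the least price when it is assumed at a single $\theta$. Finally, the cost refers to a Gaussian $t$-statistic, and so to all confidence levels at once; intervals calibrated at one level are not covered.

\begin{thebibliography}{99}
\bibitem{blyth} C.~R. Blyth. On minimax statistical decision procedures and their admissibility. \emph{Ann. Math. Statist.}, 22:22--42, 1951.
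\bibitem{dmst} Y.~Deshpande, L.~Mackey, V.~Syrgkanis, and M.~Taddy. Accurate inference for adaptive linear models. arXiv:1712.06695.
\bibitem{fan} Y.~Fan, Y.~Han, J.~Lv, X.~Xu, and Z.~Zhou. Allocation stability and Wald inference under variance-aware UCB. arXiv:2412.08843.
\bibitem{fournier} J.~J.~F. Fournier. An interpolation problem for coefficients of $H^\infty$ functions. \emph{Proc. Amer. Math. Soc.}, 42:402--408, 1974.
\bibitem{geyer} C.~J. Geyer. Asymptotics of maximum likelihood without the LLN or CLT or sample size going to infinity. arXiv:1206.4762.
\bibitem{grafakos} L.~Grafakos. \emph{Classical Fourier Analysis}. Springer, third edition, 2014.
\bibitem{hadad} V.~Hadad, D.~A. Hirshberg, R.~Zhan, S.~Wager, and S.~Athey. Confidence intervals for policy evaluation in adaptive experiments. \emph{Proc. Natl. Acad. Sci.}, 118(15), 2021.
\bibitem{khamaru} K.~Khamaru, Y.~Deshpande, T.~Lattimore, L.~Mackey, and M.~J. Wainwright. Near-optimal inference in adaptive linear regression. arXiv:2107.02266.
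\bibitem{laiwei} T.~L. Lai and C.~Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Ann. Statist.}, 10:154--166, 1982.
\bibitem{lattimore} T.~Lattimore. A lower bound for linear and kernel regression with adaptive covariates. In \emph{COLT}, pages 2095--2113, 2023.
\bibitem{lecam} L.~Le Cam and G.~L. Yang. \emph{Asymptotics in Statistics: Some Basic Concepts}. Springer, second edition, 2000.
\bibitem{lin} L.~Lin, M.~Ying, S.~Ghosh, K.~Khamaru, and C.-H. Zhang. Statistical limits of adaptive linear models: low-dimensional estimation and inference. arXiv:2310.00532.
\bibitem{praharaj} S.~Praharaj and K.~Khamaru. On instability of minimax optimal optimism-based bandit algorithms. arXiv:2511.18750.
\bibitem{rudin} W.~Rudin. Some theorems on Fourier coefficients. \emph{Proc. Amer. Math. Soc.}, 10:855--859, 1959.
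\bibitem{shen} Z.~Shen, H.~Zenati, N.~Kallus, A.~Gretton, K.~Khamaru, and A.~Bibaut. Efficient inference after directionally stable adaptive experiments. arXiv:2602.21478.
\bibitem{woodroofe} M.~Woodroofe. Very weak expansions for sequentially designed experiments: linear models. \emph{Ann. Statist.}, 17:1087--1102, 1989.
\bibitem{ying} M.~Ying, K.~Khamaru, and C.-H. Zhang. Adaptive linear estimating equations. arXiv:2307.07320.
\end{thebibliography}

\appendix
\numberwithin{equation}{section}
\section{Proofs of main results}\label{sec:proofs}
Below, $C$ is an absolute constant that may change from line to line. For a function $g$ on $\reals$ we write $g_{[s]}(y)=s^{-1}g(y/s)$.

\subsection{Proof of Theorem \ref{thm:lower}: Lower bound}
Replace $\theta$, $\that$ and $T$ by their images under $y\mapsto\sqrt\lambda(y-\theta_0)$, and replace $(V,\shat)$ by $(V/\lambda,\sqrt\lambda\,\shat)$. This reduces the theorem to $\lambda=1$ and $I=[-L,L]$ with $L\ge K^{1/4}\ge1$. Let $\omega$ denote the data together with all auxiliary randomness. Define the statistics
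\[
x=\that,\qquad s=V^{-1/2},\qquad a=\frac{T-x}s,\qquad b=\frac s{\shat},\qquad \rho=\min\{1,\,a^2+|b-1|\}.
\]
Then $t=(x-\theta)/s$ and $(T-\theta)/\shat=b(t+a)$. Also $(1-b)_+\le\min\{1,(1/b-1)_+\}$. Write $\E'_\theta F=\E_\theta\{F\,\ind(s\le1)\}$, so that $\E'_\theta(1-b)_+\le\kappa(\theta)$.

The policy cancels from the likelihood ratio, which gives $d\P_\theta/d\P_0=\phi_{[s]}(x-\theta)/\phi_{[s]}(x)$. Hence the measure $dG=\ind(s\le1)\,d\P_0/\phi_{[s]}(x)$ satisfies
\begin{equation}\label{eq:flat}
\E'_\theta F=\int F\,\phi_{[s]}(x-\theta)\,dG .
\end{equation}
Since $\P\{|Z|\le1\}\ge2/3$, integrating over $\theta$ shows that for every interval $U$ and every statistic $F\ge0$,
\begin{equation}\label{eq:mass}
\int_{x\in U}F\,dG\le\frac32\int_{U+[-1,1]}\E'_\theta F\,d\theta,
\qquad\text{and so}\qquad G\{x\in U\}\le\frac32(|U|+2).
\end{equation}
Finally, put
\[
e(\theta)=\delta(\theta)+\kappa(\theta)+\P_\theta\{V<1\},\qquad
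\Delta=\int_{-AL}^{AL}e(\theta)\,d\theta+\frac1{AL}.
\]
The first lemma says that a cheap procedure is close to least squares.

\begin{lemma}\label{lem:blyth}
If $A\ge8$, then $\int_{|x|\le AL/4}\rho\,dG\le C\Delta$ and $\int_{|\theta|\le AL/8}\E'_\theta\rho\,d\theta\le C\Delta$.
\end{lemma}
\begin{proof}
Use the loss $l(u)=2^{-1/2}-e^{-u^2/2}$. It has $\E l(Z)=0$, $|l|\le1$, and total variation $2$. A Gaussian integral gives
\[
\bar l(a,b):=\E\,l(b(Z+a))=\frac1{\sqrt2}-\frac1{\sqrt{1+b^2}}\exp\Big(-\frac{a^2b^2}{2(1+b^2)}\Big).
\]
For $b\ge1$ this is at least both $2^{-1/2}(1-e^{-a^2/4})$ and $2^{-1/2}-(1+b^2)^{-1/2}$. It is therefore at least $c_0\rho$, for an absolute $c_0\in(0,1)$. For $b<1$ we have $|\bar l(a,b)-\bar l(a,1)|\le2(1-b)$, because $|\partial_b\bar l|\le\sup_u|ul'(u)|/b\le1/b$ and $l$ has oscillation $1$. Thus, in all cases,
\begin{equation}\label{eq:loss}
\bar l(a,b)\ge c_0\rho-3(1-b)_+,\qquad
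\big|\E\{Z\,l(b(Z+a))\}\big|=|\partial_a\bar l(a,b)|\le\min\{1,|a|\}\le\sqrt\rho .
\end{equation}

Let $R=AL/2$ and $w(\theta)=(1-\theta^2/R^2)_+^2$. Then $|w'|\le4\sqrt w/R$, and $w'$ is $8R^{-2}$-Lipschitz. By \eqref{eq:flat} and the substitution $\theta=x-sz$,
\[
\int\E_Z\{w(x-sZ)\,l(b(Z+a))\}\,dG=\int w(\theta)\,\E'_\theta\,l(b(t+a))\,d\theta\le2\int_{-R}^Re(\theta)\,d\theta\le2\Delta .
\]
Expand $w$ around $x$ and use \eqref{eq:loss} and $s\le1$. The integrand on the left is at least
\[
w(x)\big(c_0\rho-3(1-b)_+\big)-\frac4R\sqrt{w(x)\rho}-\frac4{R^2}\E_Z\{Z^2\,\ind(|x|\le R+|Z|)\}.
\]
The middle term is at most $\frac{c_0}2w(x)\rho+CR^{-2}\ind(|x|\le R)$ in absolute value. By \eqref{eq:mass}, the terms carrying $R^{-2}$ integrate to at most $C/R$, and $\int w(x)(1-b)_+\,dG\le\frac32\Delta$. Hence $\int w(x)\rho\,dG\le C\Delta$. Since $w\ge9/16$ on $[-R/2,R/2]$, the first claim follows.

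The second integral in the lemma equals $\int\rho\,\P_Z\{|x-sZ|\le R/4\}\,dG$. The region $|x|\le R/2$ contributes at most $C\Delta$. Elsewhere the event requires $|Z|\ge R/4$ and $|x|\le2|Z|$. By \eqref{eq:mass}, this contributes at most $C\,\E\{(1+|Z|)\ind(|Z|\ge R/4)\}\le C/R$.
\end{proof}

The next two lemmas provide the approximate inversion. For a Schwartz function $\Theta$ on $\reals^2$ and a kernel $F$ on $\reals\times(0,\infty)$, define
\begin{gather*}
\cR\Theta(y,s)=\int\Theta(y-sz,z)\,dz,\qquad
N(\Theta)=\sup_{u,z}\,(1+|u|)^5(1+|z|)^5|\nabla\Theta(u,z)|,\\
\|F\|=\sup_{y,s}\ \max\{s,1/s\}\,\frac{|F(y,s)|}{P_{[1+s]}(y)},\qquad\text{where }P(y)=(1+|y|)^{-3/2}.
\end{gather*}
For a product $(k\otimes q)(u,z)=k(u)q(z)$ we have $\cR(k\otimes q)(\cdot,s)=k*q_{[s]}$.

\begin{lemma}\label{lem:radon}
If $\Theta$ integrates to zero in each variable separately, then $\|\cR\Theta\|\le CN(\Theta)$.
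\end{lemma}
\begin{proof}
For $s\le1$, write $\cR\Theta(y,s)=\int[\Theta(y-sz,z)-\Theta(y,z)]\,dz$. If $|y'-y|\le|z|$, then $1+|y|\le(1+|y'|)(1+|z|)$. The mean value theorem therefore bounds the integrand by $N(\Theta)\,s\,(1+|y|)^{-2}(1+|z|)^{-2}$, and so $|\cR\Theta(y,s)|\le CN(\Theta)\,s\,(1+|y|)^{-2}$.

For $s\ge1$, the substitution $u=y-sz$ gives $\cR\Theta(y,s)=s^{-1}\cR\Theta^\sT(y/s,1/s)$, where $\Theta^\sT(u,z)=\Theta(z,u)$. The first case then gives $|\cR\Theta(y,s)|\le CN(\Theta)\,s^{-2}(1+|y|/s)^{-2}$.
\end{proof}

\begin{lemma}\label{lem:approx}
Let $\psi\in C_c^\infty(0,\infty)$, $g(z)=z\phi(z)$ and $F_*(y,s)=\psi(s)g_{[s]}(y)$. For each $\vartheta>0$ there are finitely many $k_i,q_i\in C_c^\infty(\reals)$ such that
\[
\int k_i=\int q_i=\int zq_i(z)\,dz=0,\qquad \Big\|F_*-\sum_i\cR(k_i\otimes q_i)\Big\|\le\vartheta .
\]
\end{lemma}
\begin{proof}
We first remove low frequencies. Let $\chi$ be a real, even Schwartz function whose Fourier transform equals $1$ near zero. For $B\ge1$ set $g^B=g-g*\chi_{[B]}$. We have $g*\chi_{[B]}=-\phi*(\chi_{[B]})'$ and
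\[
|(\chi_{[B]})'(z)|\le CB^{-2}(1+|z|/B)^{-3/2}\le CB^{-1/2}P(z).
\]
Since $\phi*P\le CP$, it follows that $|g-g^B|\le CB^{-1/2}P$. As $\psi$ has compact support, we can fix $B$ so that the kernel $\psi(s)g^B_{[s]}(y)$ is within $\vartheta/2$ of $F_*$.

Define $\Theta$ by its Fourier transform, $\widehat\Theta(\xi,\xi')=\psi(\xi'/\xi)\,\widehat{g^B}(\xi')$, extended by zero. Because $\widehat{g^B}$ vanishes near zero, this function is supported where $|\xi|$ and $|\xi'|$ are comparable and bounded below. It is therefore a Schwartz function that vanishes near both axes. Consequently $\int\Theta\,du=0$ for every $z$, and $\int\Theta\,dz=\int z\Theta\,dz=0$ for every $u$. The Fourier transform of $\cR\Theta(\cdot,s)$ is $\widehat\Theta(\xi,s\xi)=\psi(s)\widehat{g^B}(s\xi)$. Thus $\cR\Theta(y,s)=\psi(s)g^B_{[s]}(y)$.

Finite sums of products of $C_c^\infty$ functions are dense in the Schwartz space, so some sequence of them converges to $\Theta$. Fix an even $\chi_0\in C_c^\infty$ with integral one. In each product, replace the factors $k$ and $q$ by
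\[
k-\chi_0\int k,\qquad q-\chi_0\int q+\chi_0'\int zq(z)\,dz .
\]
This enforces the moment conditions. It is the restriction of a continuous linear map on the Schwartz space that fixes $\Theta$, so the modified sums still converge to $\Theta$. Lemma \ref{lem:radon} finishes the proof.
\end{proof}

We also need the weak-type Littlewood--Paley inequality \cite[Theorem 6.1.2]{grafakos}. If $k\in C_c^\infty(\reals)$ and $\int k=0$, there is $C_k<\infty$ such that for all $H\in L^1(\reals)$ and $\alpha>0$,
\begin{equation}\label{eq:lp}
\Big|\Big\{\theta:\ \sum_{j\in\mathbb Z}|k_{[2^{-j}]}*H(\theta)|^2>\alpha^2\Big\}\Big|\le\frac{C_k\|H\|_{L^1}}\alpha .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We will choose an integer $M$, then a tolerance $\vartheta$, and then $A$. The symbol $C'$ denotes constants that depend only on $M$ and $\vartheta$. Suppose the conclusion fails. Since $L^2\ge\sqrt K$,
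\begin{equation}\label{eq:Delta}
\Delta\le\frac{3L}{A\sqrt K}.
\end{equation}
We show that the average of $\cI$ over $I$ is then less than $\eta$.

\emph{Step 1: splitting by scale.} Let $r_j=2^{-j/M}$. Fix a smooth $\psi\ge0$, supported in $[2^{-1/M},2^{1/M}]$, with $\sum_{j\in\mathbb Z}\psi(s/r_j)=1$ for all $s>0$. Only $j\ge0$ contribute when $s\le1$, and sums over $j$ are restricted accordingly. For a kernel $F$, write $F^j(y,s)=r_j^{-1}F(y/r_j,s/r_j)$. Take $F_*$, $k_i$ and $q_i$ from Lemma \ref{lem:approx}. By \eqref{eq:flat}, the bias at scale $j$ is
\[
D_j(\theta):=\E'_\theta\{\psi(s/r_j)\,t\}=\int F_*^j(x-\theta,s)\,dG .
\]

\emph{Step 2: bringing in the procedure.} Let $h_i=q_i/\phi\in C_c^\infty$ and $\mu_i(a,b)=\E h_i(b(Z+a))$. The moment conditions on $q_i$ give $\mu_i(0,1)=\partial_a\mu_i(0,1)=0$. If $\rho<1$, then $(a,b)\in[-1,1]\times[0,2]$, and Taylor's theorem gives $|\mu_i(a,b)|\le C'\rho$. Define
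\[
q_i^\omega(z)=\begin{cases}\big(h_i(b(z+a))-\mu_i(a,b)\big)\phi(z)&\text{if }\rho<1,\\ q_i(z)&\text{if }\rho=1,\end{cases}
\qquad
H_i(\theta)=\int(q_i^\omega)_{[s]}(x-\theta)\,dG .
\]
By \eqref{eq:flat}, $H_i(\theta)=\E'_\theta\{q_i^\omega(t)/\phi(t)\}$. In both cases $q_i^\omega(t)/\phi(t)$ is within $C'\rho$ of $h_i((T-\theta)/\shat)$. Since $h_i$ has bounded variation and $\E h_i(Z)=0$, we get $|H_i(\theta)|\le C'(e(\theta)+\E'_\theta\rho)$. Lemma \ref{lem:blyth} yields
\begin{equation}\label{eq:H}
\int_{|\theta|\le AL/8}|H_i(\theta)|\,d\theta\le C'\Delta .
\end{equation}

Each $q_i^\omega$ has integral zero. On $[-1,1]\times[0,2]$, the first formula for $q_i^\omega(z)$ and its $z$-derivative are Lipschitz in $(a,b)$ with constant $C'(1+z^2)\phi(z)$. At $(a,b)=(0,1)$ the formula equals $q_i$. Hence $N(k_i\otimes(q_i^\omega-q_i))\le C'\sqrt\rho$. By Lemmas \ref{lem:radon} and \ref{lem:approx}, the kernel $F_\omega=\sum_i\cR(k_i\otimes q_i^\omega)$ satisfies
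\begin{equation}\label{eq:close}
\|F_*-F_\omega\|\le\vartheta+C'\sqrt\rho .
\end{equation}
We approximate $D_j$ by
\[
\widetilde D_j(\theta):=\int F_\omega^j(x-\theta,s)\,dG=\sum_i\int(k_i)_{[r_j]}(u)\,H_i(\theta+u)\,du .
\]
Fubini's theorem applies here because $|q_i^\omega|\le C'\phi$.

\emph{Step 3: summing the errors over all scales.} By the definition of the norm,
\[
|F^j(y,s)|\le\|F\|\,\min\{s/r_j,\,r_j/s\}\,P_{[r_j+s]}(y).
\]
The minima sum over $j$ to at most $CM$. Since $r_j+s\le2$, we also have $\int_IP_{[r_j+s]}(x-\theta)\,d\theta\le C\,\Omega(x)$, where $\Omega(x)=1$ for $|x|\le2L$ and $\Omega(x)=L|x|^{-3/2}\le1$ otherwise. By \eqref{eq:mass},
\[
\int\Omega\,dG\le CL,\qquad\int_{|x|>AL/4}\Omega\,dG\le CLA^{-1/2}.
\]
Cauchy--Schwarz, Lemma \ref{lem:blyth} and \eqref{eq:Delta} give $\int\sqrt\rho\,\Omega\,dG\le C\sqrt{\Delta L}+CLA^{-1/2}\le CLA^{-1/2}$. Combining this with \eqref{eq:close},
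\begin{equation}\label{eq:err}
\int_I\sum_j|D_j-\widetilde D_j|\,d\theta\le\big(CM\vartheta+C'A^{-1/2}\big)L .
\end{equation}

\emph{Step 4: orthogonality.} Take $A$ so large that every $k_i$ is supported in $\{|u|\le A/8-1\}$. On $I$, the functions $\widetilde D_j$ then involve $H_i$ only on $[-AL/8,AL/8]$. Apply \eqref{eq:lp} to these restrictions, once for each $i$ and each residue of $j$ modulo $M$, with the corresponding reflected dilate of $k_i$. By \eqref{eq:H} and \eqref{eq:Delta}, the set
\[
E=\Big\{\theta\in I:\ \sum_j|\widetilde D_j(\theta)|^2>\frac1{AK}\Big\}
\]
has measure $|E|\le C'\Delta\sqrt{AK}\le C'LA^{-1/2}$.

\emph{Step 5: conclusion.} Let $Q(\theta)=\E'_\theta t^2$. By \eqref{eq:flat} and \eqref{eq:mass},
\[
\int_IQ\,d\theta\le\E_Z\big\{Z^2\,G\{|x|\le L+|Z|\}\big\}\le CL .
\]
On the support of $\psi(s/r_j)$, the value $\log V$ is within $2/M$ of $-2\log r_j$. Therefore
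\[
\cI(\theta)\le\sum_j|D_j(\theta)|+\frac2M\sqrt{Q(\theta)} .
\]
At most $4MK$ of these supports meet the $K$ octaves attached to $\theta$. By Cauchy--Schwarz and the second hypothesis, the other indices contribute at most $A^{-1}\sqrt{Q(\theta)}$ in total. For $\theta\in I\setminus E$, Cauchy--Schwarz over the remaining indices gives
\[
\cI(\theta)\le\sqrt{\frac{4MK}{AK}}+\sum_j|D_j(\theta)-\widetilde D_j(\theta)|+\Big(\frac2M+\frac1A\Big)\sqrt{Q(\theta)} .
\]
On $E$ we use $\cI\le\sqrt Q$, so that $\int_E\cI\le\sqrt{CL|E|}\le C'LA^{-1/4}$. Together with \eqref{eq:err}, this gives
\[
\frac1{2L}\int_I\cI(\theta)\,d\theta\le\frac CM+CM\vartheta+C'A^{-1/4}.
\]
Choose $M$, then $\vartheta$, then $A$, so that each term is below $\eta/3$. These choices depend only on $\eta$, and they contradict the first hypothesis.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}: Attaining the bound}
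The construction rests on three properties of recursion \eqref{eq:recursion}.

\begin{lemma}\label{lem:rs}
For all real $x,z$ and all $k\le m$,
\[
|v_k(x)|=1,\qquad\Big|\sum_{k\le m}v_k(x)\Big|\le3\sqrt m,\qquad
\big|v_k(x+z/\omega_k)-e^{\im z}v_k(x)\big|\le\frac{|z|}{\sqrt m}.
\]
In particular, $h_{k\ell}$ is $2\omega_k$-Lipschitz.
\end{lemma}
\begin{proof}
For $w\in\mathbb C^2$, the vector $Jw$ has length $|w|$ and is orthogonal to $w$ in the Hermitian inner product. So, for fixed $x$, the map
\[
w\mapsto\frac{\sqrt{m+k-1}\,w+e^{\im\omega_kx}Jw}{\sqrt{m+k}}
\]
is a real-linear isometry. It sends $u_{k-1}(x)$ to $u_k(x)$, which shows $|u_k|=|v_k|=1$. The sum of the $v_k$ telescopes to $\sqrt{2m}\,u_m-\sqrt m\,u_0$, which gives the second claim.

Differentiating the recursion and using the isometry gives $|u_k'|\le|u_{k-1}'|+\omega_k/\sqrt m$. Since $\omega_k=8\omega_{k-1}$, it follows that $|u_{k-1}'|\le\omega_k/\sqrt m$. The left side of the third claim equals $|u_{k-1}(x+z/\omega_k)-u_{k-1}(x)|$, so that claim follows.
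\end{proof}

For a real array $\vect z=(z_{k\ell})$, define
\[
\Gamma(x,\vect z)=\frac1{6m}\sum_{k,\ell}h_{k\ell}(x+z_{k\ell}/\omega_k).
\]
For any reals $z_1,\dots,z_6$, Lemma \ref{lem:rs} implies
\begin{equation}\label{eq:Gamma}
|\Gamma(x,\vect z)|\le\frac{3+\max_\ell|z_\ell|}{\sqrt m}+\frac2m\sum_k\max_\ell|z_{k\ell}-z_\ell| .
\end{equation}
Indeed, the last term pays for replacing $z_{k\ell}$ by $z_\ell$. After that replacement, $\sum_kv_k(x+z_\ell/\omega_k)$ is within $\sqrt m\,|z_\ell|$ of $e^{\im z_\ell}\sum_kv_k(x)$.

The standardized means of the first $n_k$ and the first $2^\ell n_k$ rewards of arm 1 are jointly Gaussian, with correlation $r_\ell=2^{-\ell/2}$. Let $(Z,Z_{k\ell})$ be any standard bivariate normal pair with this correlation. Then
\begin{equation}\label{eq:joint}
\E_\theta\{F(t)\,\ind(V=2^\ell n_k)\mid\text{regular}\}=\frac1{6m}\E\big\{F(Z)\big(1+h_{k\ell}(\theta+Z_{k\ell}/\omega_k)\big)\big\}.
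\end{equation}
Summing over $k$ and $\ell$ gives
\begin{equation}\label{eq:marginal}
\E_\theta\{F(t)\mid\text{regular}\}=\E\big\{F(Z)\big(1+\Gamma(\theta,(Z_{k\ell}))\big)\big\}.
\end{equation}
Only the laws of the pairs $(Z,Z_{k\ell})$ matter in this identity. For parts 1 and 2 we take $Z_{k\ell}=r_\ell Z+(1-r_\ell^2)^{1/2}Z'$, where $Z'$ is an independent standard normal.

\begin{proof}[Proof of part 1]
Take $F(t)=t$ in \eqref{eq:joint}. We have $\E\{Ze^{\im Z_{k\ell}}\}=\im r_\ell e^{-1/2}$, so Lemma \ref{lem:rs} gives
\[
\Big|\E\{Z\,h_{k\ell}(\theta+Z_{k\ell}/\omega_k)\}+r_\ell e^{-1/2}\operatorname{Im}\Lambda_\ell(v_k(\theta))\Big|\le\frac1{\sqrt m}.
\]
Every unit vector $v$ satisfies $\sum_\ell|\operatorname{Im}\Lambda_\ell(v)|\ge\sum_\ell(\operatorname{Im}\Lambda_\ell(v))^2=3/2$. Since $r_\ell\ge1/8$,
\[
\sum_{k,\ell}\big|\E_\theta\{t\,\ind(V=2^\ell n_k)\mid\text{regular}\}\big|\ge\frac{e^{-1/2}}{32}-\frac1{\sqrt m}.
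\]
The possible values of $\log V$ are at least $\log2>2/3$ apart, so an admissible $f$ can take arbitrary values $\pm1/3$ on them. The long run contributes zero. Hence $\cI(\theta)\ge\frac{1-2\gamma}3\big(e^{-1/2}/32-m^{-1/2}\big)$, which exceeds $1/200$ for large $m$.
\end{proof}

\begin{proof}[Proof of part 2]
On the long run $t$ is exactly standard normal. On a regular run, \eqref{eq:Gamma} and \eqref{eq:marginal} bound the total variation distance by $\E|\Gamma|\le(3+\E|Z|+\E|Z'|)/\sqrt m\le5/\sqrt m$.
\end{proof}

\begin{proof}[Proof of part 3]
We widen the interval slightly on regular runs, which leaves room under the Gaussian density. The long run estimates $\theta$ well enough to fill that room exactly. Let $b^2=1-\gamma$, $\tau^2=3/4-\gamma$ and $\tau_0^2=3/4$. Define
\[
(T,\shat)=\begin{cases}\big(\that,\ 1/(b\sqrt V)\big)&\text{on a regular run},\\[2pt]
\big(\that+2Y/\sqrt{n_*},\ 2/\sqrt{n_*}\big)&\text{on the long run},\end{cases}
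\]
where $Y$ is drawn from a density $\pi(\cdot\mid\that)$ specified below. Then $(T-\theta)/\shat$ equals $bt$ on a regular run and $t/2+Y$ on the long run. The claims about width follow from $1\le1/b\le1+\gamma$.

\emph{Definition of $\pi$.} Put
\[
\nu_k=\frac{\omega_k}{\sqrt{n_*}}=8^{k-m-2},\qquad
\alpha_{k\ell}=\frac{br_\ell-\nu_k/2}\tau,\qquad
\alpha'_{k\ell}=\big(1-\nu_k^2-\alpha_{k\ell}^2\big)^{1/2}.
\]
For $\gamma\le1/10$ and any value of $\nu_k$ in $[0,1/64]$, the quantity under the square root is at least $1/4$. So $\alpha_{k\ell}$ and $\alpha'_{k\ell}$ are within $C\nu_k$ of their values at $\nu_k=0$, and those values do not depend on $k$. Let $U,U'$ be independent standard normals, and set
\[
\bar\Gamma(x,u)=\E\,\Gamma\big(x,(\alpha_{k\ell}u+\alpha'_{k\ell}U')_{k,\ell}\big).
\]
Since $\sum_k\nu_k\le1$, inequality \eqref{eq:Gamma} gives $|\bar\Gamma(x,u)|\le C_1(1+|u|)/\sqrt m$ for an absolute constant $C_1$. Choose $C_0=2C_1$, and take $m_0$ large enough that $\gamma\le1/10$. Define
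\[
\pi(y\mid x)=\frac{\phi_{[\tau_0]}(y)-(1-2\gamma)\,\phi_{[\tau]}(y)\big(1+\bar\Gamma(x,y/\tau)\big)}{2\gamma}.
\]

\emph{The function $\pi$ is a density.} The law of $\alpha_{k\ell}U+\alpha'_{k\ell}U'$ does not depend on $\ell$, and $\sum_\ell h_{k\ell}=0$. Hence $\E\bar\Gamma(x,U)=0$, and $\pi(\cdot\mid x)$ integrates to one. For nonnegativity, write $y=\tau u$. Then
\begin{align*}
\frac{\phi_{[\tau_0]}(y)}{\phi_{[\tau]}(y)}&=\sqrt{1-4\gamma/3}\;e^{2\gamma u^2/3}\ge(1-\gamma)\,e^{\gamma u^2/4},\\
(1-2\gamma)\big(1+\bar\Gamma(x,u)\big)&\le(1-2\gamma)\,e^{\gamma(1+|u|)/2}\le(1-2\gamma)\,e^{\gamma}\,e^{\gamma u^2/4}\le(1-\gamma)\,e^{\gamma u^2/4}.
\end{align*}

\emph{Exactness.} On the long run, $t$ is standard normal. Take $U,U'$ independent of it, and let
\[
Z=\frac{t/2+\tau U}b,\qquad Z_{k\ell}=\nu_kt+\alpha_{k\ell}U+\alpha'_{k\ell}U'.
\]
Each pair $(Z,Z_{k\ell})$ is standard bivariate normal with correlation $(\nu_k/2+\tau\alpha_{k\ell})/b=r_\ell$. Moreover,
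\[
\that+(\alpha_{k\ell}U+\alpha'_{k\ell}U')/\omega_k=\theta+Z_{k\ell}/\omega_k .
\]
For bounded measurable $F$, the definition of $\pi$ and then \eqref{eq:marginal} give
\begin{align*}
2\gamma\,\E_\theta\{F(t/2+Y)\mid\text{long}\}
&=\E F(t/2+\tau_0U)-(1-2\gamma)\,\E\big\{F(bZ)\big(1+\Gamma(\theta,(Z_{k\ell}))\big)\big\}\\
&=\int F\phi-(1-2\gamma)\,\E_\theta\{F(bt)\mid\text{regular}\}.
\end{align*}
Moving the last term to the left shows that $\E_\theta F((T-\theta)/\shat)=\int F\phi$.
\end{proof}

\subsection{Non-commuting designs: Proof of Proposition \ref{prop:noncomm}}
For $(\sa,\sbb,\scc)\in[2,3]^3$, define a positive definite matrix $\Sigma$ by
\[
\Sigma_{11}=1/\sa,\qquad\Sigma_{12}=-\scc/\sa,\qquad\Sigma_{22}=\scc^2/\sa+\sbb/\sa^2 .
\]
Since $\Sigma_{11}<1$, the matrix $\Sigma^{-1}-\vect e_1\vect e_1^\sT$ is positive definite. The policy plays $\vect x_1=\vect e_1$, chooses $\Sigma$ after seeing $y_1$, and then plays the two columns of $(\Sigma^{-1}-\vect e_1\vect e_1^\sT)^{1/2}$. Its Gram matrix is $\Sigma^{-1}$. Given $\varepsilon_1$ and $\Sigma$,
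\begin{equation}\label{eq:cond}
t_{\vect v}\sim\normal(r_{\vect v}\varepsilon_1,\,1-r_{\vect v}^2),\qquad
r_{\vect v}=\frac{\langle\vect v,\Sigma\vect e_1\rangle}{\langle\vect v,\Sigma\vect v\rangle^{1/2}}.
\end{equation}
We find two different laws for $\Sigma$ that give the same law to every $r_{\vect v}$.

Up to scaling, $\vect v$ is $\vect e_1$ or $(u,1)$. In the first case $r_{\vect v}=\sa^{-1/2}$. In the second,
\[
r_{\vect v}=\frac{u-\scc}{\sqrt{\sa(u-\scc)^2+\sbb}},
\]
which for $\scc\ne u$ is locally a smooth function of $\sa+\sbb w^2$, where $w=1/(u-\scc)$. Consider the operator
\[
\cL=\partial_\sa\partial_\scc^2-4\sbb^2\partial_\sbb^3-6\sbb\,\partial_\sbb^2 .
\]
For smooth $f$ we have $\partial_\sa\partial_\scc^2f(\sa+\sbb w^2)=4\sbb^2w^6f'''+6\sbb w^4f''$, so $\cL f(\sa+\sbb w^2)=0$. Hence $\cL F(r_{\vect v})=0$ for every smooth $F$ and every $\vect v\ne0$; the case $\scc=u$ follows by continuity. On the other hand, $\cL(\Sigma_{12}\Sigma_{22})=12\scc/\sa^3>0$.

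Let $\chi\ge0$ be a nonzero smooth function supported in $(2,3)^3$. Let $\mu$ be the signed measure with density $\cL^*\chi$, where $\cL^*$ is the formal adjoint. Integration by parts gives
\[
\int F(r_{\vect v})\,d\mu=0\quad\text{for all smooth }F\text{ and all }\vect v\ne0,\qquad
\int\Sigma_{12}\Sigma_{22}\,d\mu>0 .
\]
In particular, $\mu$ is nonzero and has total mass zero. Let $\mu_+$ and $\mu_-$ be its positive and negative parts, normalized to be probability measures. The policy draws $\Sigma$ from $\mu_+$ if $y_1>0$, and from $\mu_-$ otherwise.

Each $r_{\vect v}$ has the same law under $\mu_+$ and $\mu_-$, so it is independent of $\varepsilon_1$. By \eqref{eq:cond}, $t_{\vect v}\sim\normal(0,1)$. However,
\[
\E\{V^{-3/2}t_{\vect e_2}\}=\E\{\varepsilon_1\Sigma_{12}\Sigma_{22}\}=\phi(\beta_1)\int\Sigma_{12}\Sigma_{22}\,d(\mu_+-\mu_-)>0,
\]
and this does not depend on $\beta_2$. On the compact range of $V$, a small multiple of $V^{-3/2}$ equals $f(\log V)$ for an admissible $f$. This proves the proposition. \qed

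\end{document}
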